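# Generalization bounds for ranking losses with score-dependent sensitivity, and the exact rate for smoothed NDCG

Claude

*Autonomous unpublished manuscript*

**Abstract** Generalization bounds for listwise ranking usually summarize the loss by a Lipschitz constant. However, a ranking loss reacts to different documents at different score vectors, and one constant cannot express this. We prove a bound in which every document has its own sensitivity, which may depend arbitrarily on the scores. The price of this dependence is an entropy term, which cannot be reduced. Up to a universal constant, the bound implies the theorem of Chapelle and Wu for Euclidean Lipschitz losses and that of Tewari and Chaudhuri for sup-norm Lipschitz losses. We use it to determine the worst-case generalization gap of the smoothed NDCG, up to constants, for every smoothing parameter, list length and truncation level. Without truncation, the factor $m^2$ in the earlier bound for lists of $m$ documents disappears entirely.

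**Keywords** Learning to rank · Generalization error · Chaining · Smoothed NDCG

## 1 Introduction

Ranking functions are commonly learned by optimizing a listwise objective over a sample of queries. Each of the $n$ training queries has $m\ge2$ documents, with feature vectors $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^d$ of norm at most $R$, and a label $y$. A weight vector with $\|\mathbf w\|\le B$ produces the scores $s_j=\mathbf w^\top\mathbf x_j$ and incurs a loss $\phi(s,y)$.

Chapelle and Wu (2010, Theorem 1) bound the difference between test and training error by $3L_2BR\sqrt{m/n}$ plus a confidence term, where $L_2$ is the Euclidean Lipschitz constant of $\phi$. For their smoothed NDCG with smoothing parameter $\sigma$, they deduce the complexity term
$$\frac{24\,m^2B^2R^2}{\sigma\sqrt n},\tag{1}$$
and they suggest that the dependence on $m$ can be improved.

We also study uniform bounds for linear rankers and possibly non-convex losses. Our results go further in three respects:

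1. We replace the Lipschitz condition by document weights that vary with the scores. If the weights have total mass at most $L^2$ and relative entropy at most $K$, the complexity term is $O(LBR\sqrt{(1+K)/n})$. The theorem of Chapelle and Wu is the case of constant weights.
2. The entropy need only be measured under small random perturbations of the scores. This can remove the dependence on $m$ altogether.
3. We prove matching upper and lower bounds for the smoothed NDCG at every truncation level. Without truncation, the correct replacement for (1) is
$$\min\left\{1,\ \frac{B^2R^2}{\sigma\sqrt n},\ BR\sqrt{\frac{\log m}{\sigma n}}\right\}.\tag{2}$$

Throughout, $C$ and $c$ denote positive universal constants whose values may change from line to line.

## 2 Measures of performance

### 2.1 Generalization gap

The loss is a measurable function on $[-BR,BR]^m\times\mathcal Y$. It is continuous in the scores and takes values in an interval of length $M$. For independent, identically distributed training queries, let
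$$\mathrm{Gap}(\phi):=\sup_{\|\mathbf w\|\le B}\Big(\mathbf E\,\phi(s,y)-\frac1n\sum_{i=1}^n\phi(s^i,y^i)\Big).$$
We write $\mathcal G_n(\phi)$ for the supremum of $\mathbf E\,\mathrm{Gap}(\phi)$ over all dimensions $d$ and all data distributions.

### 2.2 Smoothed NDCG

Here the label is a non-zero vector of gains $G_i\ge0$. At truncation level $k\le m$, the discount is $D(l)=\mathbb 1(l\le k)/(Z\log_2(1+l))$. The normalizer $Z$ makes $\max_r\sum_iG_iD(r(i))=1$, the maximum being over rankings $r$. With $s_{(1)}\ge\dots\ge s_{(m)}$ the sorted scores, the objective of Chapelle and Wu (2010, Eqs. 7–8) is
$$A(s):=\sum_{l=1}^mD(l)\,\Psi(s,s_{(l)}),\qquad \Psi(s,t):=\frac{\sum_iG_ie^{-(s_i-t)^2/\sigma}}{\sum_ie^{-(s_i-t)^2/\sigma}}.$$
The corresponding loss is $-A$. In general it is non-convex, and non-differentiable at ties.

## 3 Related work

The proof of Chapelle and Wu rests on Slepian's lemma, following Bartlett and Mendelson (2002). The contraction inequality of Maurer (2016) gives the same order. Both arguments compare the loss with one fixed Euclidean metric.

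The closest improvement is due to Tewari and Chaudhuri (2015). For a loss with sup-norm Lipschitz constant $L_\infty$ and range of order $L_\infty BR$, they obtain $O(L_\infty BR\sqrt{\log(mn)/n}\,\log n)$ by covering numbers. Related covering arguments appear in Lei et al. (2019), Foster and Rakhlin (2019), and Reeve and Kabán (2020). The last paper lets the Lipschitz constant depend on the value of the loss. We show in Sect. 5.3 that no bound based on $L_\infty$ alone can give (2). Tewari and Chaudhuri also prove algorithm-specific bounds for convex losses and fast rates for smooth losses, which we do not address.

Our proofs borrow several ideas.

- Condition (3) below is a coordinatewise form of the pointwise gradient of Hajłasz (1996).
- Chaining with the information carried by a random maximizer follows Asadi et al. (2018).
- Splitting a measure into concentrated pieces at a small entropy cost is in the spirit of Austin (2018) and Eldan (2020).
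- Sharing the norm budget $B^2$ among scales is the idea behind Talagrand's bounds for uniformly convex sets; see van Handel (2018).
- The row sum estimate in Appendix 2 is a covering argument from kernel regression (Devroye and Wagner 1980).

The new step is to let the metric of the chain grow with the running maximum of the martingale of document weights.

## 4 Our approach

### 4.1 Sensitivity profiles

Fix a label $y$. A *profile* of $\phi(\cdot,y)$ on a set of score vectors is a family of functions $p_1,\dots,p_m\ge0$ such that, for all $s,s'$ in the set,
$$|\phi(s,y)-\phi(s',y)|^2\le\sum_{j=1}^m\big(p_j(s)+p_j(s')\big)(s_j-s'_j)^2.\tag{3}$$
No regularity is required of the $p_j$.

A Euclidean Lipschitz loss has the profile $p_j=L_2^2/2$. A convex loss with subgradients $\|g(s)\|_1\le L_\infty$ has the profile $p_j(s)=L_\infty|g_j(s)|$, by the Cauchy–Schwarz inequality. If several losses are combined by a Euclidean 1-Lipschitz function, convex or not, their profiles add.

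We measure a non-negative random variable $p$ by
$$\mathcal J(p):=\mathbf E\Big[p\log\frac{e\,p}{\mathbf Ep}\Big]=\inf_{q>0}\Big\{\mathbf E\Big[p\log\frac pq\Big]+q\Big\}.\tag{4}$$
This functional is positively homogeneous, and it is subadditive by the log-sum inequality. Since $\log x\le t+e^{-t}x$, for all $q>0$ and $t\ge0$ we have
$$\mathcal J(p)\le q+t\,\mathbf Ep+e^{-t}\,\mathbf Ep^2/q,\qquad\text{and hence}\qquad\mathcal J(p)\le2\sqrt{\mathbf Ep^2}.\tag{5}$$

### 4.2 Localization

A finitely supported random vector $S$ in $[-BR,BR]^m$ is *$\tau$-concentrated* if $\mathbf E\exp((S_j-\mathbf ES_j)^2/\tau^2)\le2$ for every $j$. Taking suprema over labels and $\tau$-concentrated vectors, define
$$\Lambda(\tau)^2:=\sup_{y,S}\ \inf_p\sum_j\mathcal J(p_j(S)),\qquad\omega(\tau)^2:=\sup_{y,S}\mathrm{Var}\,\phi(S,y),$$
where $p$ ranges over the profiles of $\phi(\cdot,y)$ on the support of $S$. The quantity $\Lambda(\tau)$ will control the scales below $\tau$. The larger scales will be controlled by
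$$V(\tau)^2:=\sum_{l\ge1}\frac{\omega(2^l\tau)^2}{(2^l\tau)^2}\le\frac{M^2}{\tau^2}.$$

## 5 Theoretical analysis

### 5.1 Complexity

**Theorem 1** *For any loss as in Sect. 2.1, let*
$$\mathcal C_n:=\inf_{\tau>0}\left[\frac{BR}{\sqrt n}V(\tau)+\min\Big\{\frac{BR}{\sqrt n}\Lambda(\tau),\,\omega(\tau)\Big\}\right]\le\frac{BR}{\sqrt n}\inf_{\tau>0}\Big(\Lambda(\tau)+\frac M\tau\Big).\tag{6}$$
*Then $\mathcal G_n(\phi)\le C\,\mathcal C_n$. Moreover, for every data distribution, with probability at least $1-\delta$, all $\|\mathbf w\|\le B$ satisfy*
$$\mathbf E\,\phi(s,y)\le\frac1n\sum_{i=1}^n\phi(s^i,y^i)+C\,\mathcal C_n+M\sqrt{\frac{\log(1/\delta)}{2n}}.$$

Appendix 1 contains the proof. The following consequence is often easier to use.

**Corollary 1** *Suppose that for each label there are a profile on $[-BR,BR]^m$ and a probability vector $q$ such that, for all $s$,*
$$\sum_jp_j(s)\le L^2,\qquad\sum_j\frac{p_j(s)}{L^2}\log\frac{p_j(s)}{L^2q_j}\le K,$$
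*where $K\ge0$. Then $\mathcal C_n\le LBR\sqrt{(1+K)/n}$. Given the first inequality, the second always holds with $K=\log m$.*

*Proof* Using $L^2q_j$ in (4) gives $\Lambda(\tau)^2\le L^2(1+K)$. Let $\tau\to\infty$ in (6). For the last claim, take $q$ uniform. □

For a Euclidean Lipschitz loss we have $L^2=mL_2^2/2$ and $K=0$. This recovers the theorem of Chapelle and Wu, although not their numerical constant.

For a sup-norm Lipschitz loss, Jensen's inequality gives $\omega(\tau)\le L_\infty\min\{\tau\sqrt{\log 2m},\,2BR\}$. Taking $\tau=BR/\sqrt n$ yields $\mathcal C_n\le CL_\infty BR\sqrt{\log(em)\log(en)/n}$. This implies the bound of Tewari and Chaudhuri quoted in Sect. 3.

The dependence on $K$ in Corollary 1 is optimal throughout its range.

**Proposition 1** *Let $\phi$ be the mean of the $k$ largest scores. Corollary 1 applies with $L=1$ and $K=\log(m/k)$, and $\mathcal G_n(\phi)\ge cBR\sqrt{(1+K)/n}$ whenever $n\ge1+K$.*

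The proof is given in Appendix 3.

### 5.2 The rate for the smoothed NDCG

Let
$$\beta:=\frac{BR}{\sqrt\sigma},\quad\ell:=\log\frac{em}k,\quad\kappa_0:=\min\{\beta,\sqrt{\log(em)}\},\quad\kappa_1:=\min\{\beta,\sqrt\ell\},\quad\Gamma:=\kappa_0+\kappa_1\sqrt\ell.$$

**Theorem 2** *For all $\sigma>0$, $1\le k\le m$ and $n\ge\ell$,*
$$c\min\Big\{1,\frac{\beta\,\Gamma}{\sqrt n}\Big\}\le\mathcal G_n(-A)\le C\min\Big\{1,\frac{\beta\,\Gamma}{\sqrt n}\Big\}.$$
*The lower bound holds already for binary gains. For all gains and all $n$, Theorem 1 applies with $M\le C$ and $\mathcal C_n\le C\beta\Gamma/\sqrt n$.*

The upper bound is proved in Appendix 2 and the lower bound in Appendix 3.

### 5.3 Special case $k=m$

Here $\ell=1$ and Theorem 2 becomes (2). Thus the factor $m^2$ in (1) can be deleted. Apart from the cap at a constant, the dependence $1/\sigma$ is exact for $\sigma\ge B^2R^2/\log m$, and it changes to $1/\sqrt\sigma$ below that value.

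The first construction in Appendix 3 shows that $A$ has $L_\infty\ge c\kappa_0/\sqrt\sigma$. By Proposition 1 applied to the largest score, a bound that uses only $L_\infty$ must be at least $c\beta\kappa_0\sqrt{\log m/n}$ for $n\ge\log(em)$. Every such bound therefore exceeds (2) by a factor of order at least $\sqrt{\log m}$.

### 5.4 Special case $k\le\sqrt m$

Here $\ell$ is of order $\log m$, and $\Gamma$ is larger than in the untruncated case by a factor of order $\sqrt{\log m}$. Strong truncation thus increases the worst-case gap. This agrees in direction with the experiments of Chapelle and Wu (2010, Table 3), where training at a larger truncation level tended to give better test results.

## 6 Conclusion

We have shown that the Lipschitz constant in listwise generalization bounds can be replaced by score-dependent document weights, at an optimal entropy cost. The localized bound determines the worst-case gap of the smoothed NDCG in all its parameters. Our lower bounds concern uniform deviations in unrestricted dimension. They leave room for better guarantees in low dimension, or for a particular optimizer such as annealed gradient descent.

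## Appendix 1: Proof of Theorem 1

By rescaling, assume $R=1$. Fix the sample and let $\epsilon$ be uniform on $\Omega=\{\pm1\}^n$. Let $\mathbf w=\mathbf w(\epsilon)$ maximize $\sum_i\epsilon_i\phi(s^i,y^i)$ over the ball, and let $\Phi\in\mathbb R^n$ be its vector of losses. By symmetrization and McDiarmid's inequality, it suffices to prove $\mathbf E\,\epsilon^\top\Phi\le Cn\,\mathcal C_n$.

For a partition $\mathcal P$ of $\Omega$, let $H(\mathcal P)$ be its entropy and $\mathbf E_{\mathcal P}$ the conditional expectation. If $X$ is a $\mathcal P$-measurable vector, then
$$\mathbf E\,\epsilon^\top X\le\sqrt{2H(\mathcal P)\,\mathbf E\|X\|^2}.\tag{7}$$
Indeed, on a cell $T$ where $X=x$, Jensen's inequality gives
$$\mathbf E[\epsilon^\top x\mid T]\le\lambda\log\mathbf E[e^{\epsilon^\top x/\lambda}\mid T]\le\lambda\log\frac1{\mathbf P(T)}+\frac{\|x\|^2}{2\lambda}.$$
Average over the cells and optimize $\lambda>0$.

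**Lemma 1** *For every random vector $W$ on $\Omega$, every partition $\mathcal P$ has a refinement $\mathcal Q$ such that $H(\mathcal Q)-H(\mathcal P)\le\mathbf E\|\mathbf E_{\mathcal Q}W-\mathbf E_{\mathcal P}W\|^2$ and*
$$\mathbf P\big(|x^\top(W-\mathbf E_{\mathcal Q}W)|\ge u\mid T\big)\le2e^{1-u^2}$$
*for all cells $T\in\mathcal Q$, unit vectors $x$ and $u>0$.*

*Proof* Choose a refinement maximizing $\mathbf E\|\mathbf E_{\mathcal Q}W\|^2-H(\mathcal Q)$. Comparison with $\mathcal P$ gives the first claim. Suppose that $x^\top(W-\mathbf E_{\mathcal Q}W)\ge u$ has conditional probability $\pi>0$ in $T$. Splitting $T$ along this event raises the first term by at least $\mathbf P(T)\pi u^2$, and the entropy by at most $\mathbf P(T)\pi\log(e/\pi)$. Maximality gives $\pi\le e^{1-u^2}$. The same holds for $-x$. □

Fix $\tau$, and put $\theta_t=4^{-t}\tau^2/8$ for integers $t$. Choose $t_0<0$ with $\theta_{t_0}\ge4B^2$, and let $\mathcal P_{t_0}$ be the trivial partition. For $t>t_0$, obtain $\mathcal P_t$ from $\mathcal P_{t-1}$ by Lemma 1 with
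$$W=\theta_t^{-1/2}(I+U_t)^{1/2}\mathbf w.$$
Here $U_t=0$ for $t\le0$. For $t\ge1$, $U_t$ is a $\mathcal P_{t-1}$-measurable positive semidefinite matrix specified in Step 2.

Write $\mathbf E_t$, $\mathbf P_t$ and $H_t$ for the quantities associated with $\mathcal P_t$. Index the $nm$ documents by $\alpha=(i,j)$, and set
$$\mathbf a_t=\mathbf E_t\mathbf w,\qquad\xi_{\alpha,t}=\mathbf x_\alpha^\top(\mathbf w-\mathbf a_t)/\sqrt{\theta_t},\qquad v_t=\mathbf E\|\Phi-\mathbf E_t\Phi\|^2.$$
On each cell and for every $x\neq0$,
$$\mathbf P_t\big(|x^\top(\mathbf w-\mathbf a_t)|\ge u\sqrt{\theta_t}\big)\le2e\exp\Big(-\frac{u^2}{x^\top(I+U_t)^{-1}x}\Big).\tag{8}$$
At $t=t_0$ this holds because $\|\mathbf w-\mathbf a_t\|\le\sqrt{\theta_t}$. Integration gives $\mathbf E_te^{\xi_{\alpha,t}^2/8}\le1+2e/7<2$. Hence, on each cell of $\mathcal P_t$, the score vector of each query is $2^{-t}\tau$-concentrated.

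By (7) and the Cauchy–Schwarz inequality, over any range of $t$,
$$\sum_t\mathbf E\,\epsilon^\top(\mathbf E_{t+1}\Phi-\mathbf E_t\Phi)\le\Big(2\sum_t\theta_tH_{t+1}\Big)^{1/2}\Big(\sum_tv_t/\theta_t\Big)^{1/2}.\tag{9}$$

**Step 1: coarse scales.** Lemma 1 and the orthogonality of martingale increments give $\sum_{t_0<t\le0}\theta_t(H_t-H_{t-1})\le B^2$. Since $\theta_t$ is geometric, $\sum_{t_0\le t<0}\theta_tH_{t+1}\le CB^2$. Also $v_t\le n\,\omega(2^{-t}\tau)^2$. Therefore (9) gives
$$\mathbf E\,\epsilon^\top\mathbf E_0\Phi\le CB\sqrt n\,V(\tau).$$
The remainder $\mathbf E\,\epsilon^\top(\Phi-\mathbf E_0\Phi)$ is at most $\sqrt{nv_0}\le n\,\omega(\tau)$. It remains to bound it by $CB\sqrt n\,\Lambda'$ for any $\Lambda'>\Lambda(\tau)$. Multiplying $\phi$ by a constant, we may assume $n\Lambda'^2=B^2$. The goal is then a bound of $CB^2$.

**Step 2: the metric.** For each query and each cell of $\mathcal P_0$, choose a profile with $\sum_j\mathcal J(p_j)\le\Lambda'^2$ under the conditional law. Evaluating these profiles at the scores of $\mathbf w$ gives random variables $p_\alpha$ with
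$$\sum_\alpha\mathbf E\big[p_\alpha\log(e\,p_\alpha/\mathbf E_0p_\alpha)\big]\le B^2.\tag{10}$$
For $t\ge0$, define successively
$$p_{\alpha,t}=\mathbf E_tp_\alpha,\qquad\mu_{\alpha,t}=\max_{0\le t'\le t}p_{\alpha,t'},\qquad U_{t+1}=\theta_{t+1}^{-1}\sum_\alpha\mu_{\alpha,t}\,\mathbf x_\alpha\mathbf x_\alpha^\top,$$
and put $\mu_{\alpha,-1}=0$. Then $U_{t+1}\succeq2U_t$.

Doob's inequality (Doob 1953, Chap. VII) states that a non-negative martingale with final value $X$ has expected maximum at most $\frac e{e-1}(1+\mathbf E[X\log^+X])$. Apply it to $p_{\alpha,t}/p_{\alpha,0}$ on each cell of $\mathcal P_0$ where $p_{\alpha,0}>0$. Using $x\log^+x\le x\log x+1/e$ and (10), we obtain
$$\sum_\alpha\mathbf E\mu_{\alpha,\infty}\le3B^2.\tag{11}$$

Each point of a cell has conditional probability at least $2^{-n}$, so (8) gives $\|\mathbf w-\mathbf a_t\|^2\le(n+2)\theta_t$. As $\Omega$ is finite, $\mathbf w$, $\Phi$ and the $p_\alpha$ are $\mathcal P_t$-measurable for large $t$.

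**Step 3: an exponential estimate.** We claim that
$$\sum_{t\ge0}\sum_\alpha\mathbf E\big[\mu_{\alpha,t}(e^{\xi_{\alpha,t}^2/16}-1)\big]\le CB^2.\tag{12}$$
The increments $\mu_{\alpha,t}-\mu_{\alpha,t-1}$ are $\mathcal P_t$-measurable, so by (11) they contribute at most $3B^2$. The rest is $\int(e^{\xi^2/16}-1)\,d\mathfrak m$, where $\mathfrak m$ gives mass $2^{-n}\mu_{\alpha,t-1}(\epsilon)$ to the triple $(t,\alpha,\epsilon)$.

Fix $\gamma\in(0,1]$, and let $\Pi_t$ be the spectral projection of $U_t$ on $[0,\gamma]$. Write $\xi=\xi'+\xi''$ according to $\mathbf x_\alpha=\Pi_t\mathbf x_\alpha+(I-\Pi_t)\mathbf x_\alpha$.

The function $g(u)=u/(\gamma+u)$ is operator monotone and bounded by one. It satisfies $u\,\mathbb 1(u\le\gamma)\le6\gamma(g(2u)-g(u))$. Hence
$$\sum_tU_t\Pi_t\preceq6\gamma\sum_t\big(g(U_{t+1})-g(U_t)\big)\preceq6\gamma I.$$
Since $U_t\Pi_t$ is positive semidefinite and $\mathcal P_t$-measurable,
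$$\int\xi'^2d\mathfrak m=\sum_t\mathbf E(\mathbf w-\mathbf a_t)^\top U_t\Pi_t(\mathbf w-\mathbf a_t)\le\sum_t\mathbf E\,\mathbf w^\top U_t\Pi_t\mathbf w\le6\gamma B^2.$$

By (8), $\mathbf P_t(|\xi''|\ge u)\le2e^{1-u^2/\nu}$, where $\nu=\mathbf x_\alpha^\top(I-\Pi_t)(I+U_t)^{-1}\mathbf x_\alpha\le1$. Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $\sum_\alpha\mu_{\alpha,\infty}\mathbf x_\alpha\mathbf x_\alpha^\top$. This matrix dominates every $\theta_tU_t$, so
$$\int\nu\,d\mathfrak m=\sum_t\theta_t\mathbf E\,\mathrm{tr}\big[U_t(I+U_t)^{-1}(I-\Pi_t)\big]\le\mathbf E\sum_l\sum_{t:\,\gamma\theta_t<\lambda_l}\theta_t\le\frac2\gamma\,\mathbf E\sum_l\lambda_l\le\frac{6B^2}\gamma.$$

Taking $\gamma=1$ gives $\int\xi^2d\mathfrak m\le CB^2$. For $u\ge2$ we have $e^{-u^2/(4\nu)}\le\nu e^{-u^2/4}$, and therefore
$$\mathfrak m(|\xi|\ge u)\le\mathfrak m(|\xi'|\ge1)+\mathfrak m(|\xi''|\ge u/2)\le CB^2\big(\gamma+e^{-u^2/4}/\gamma\big).$$
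With $\gamma=e^{-u^2/8}$, this is at most $CB^2e^{-u^2/8}$. Thus
$$\int(e^{\xi^2/16}-1)\,d\mathfrak m\le\int\xi^2d\mathfrak m+\sum_{u=2}^\infty e^{(u+1)^2/16}\,\mathfrak m(|\xi|\ge u)\le CB^2,$$
which proves (12).

**Step 4: entropy.** Let $\eta_{\alpha,t}=\mathbf E_{t+1}\xi_{\alpha,t}=\mathbf x_\alpha^\top(\mathbf a_{t+1}-\mathbf a_t)/\sqrt{\theta_t}$. Lemma 1, Jensen's inequality and (12) give
$$\sum_{t>t_0}\theta_t(H_t-H_{t-1})\le B^2+4\sum_{t\ge0}\sum_\alpha\mathbf E[\mu_{\alpha,t}\eta_{\alpha,t}^2]\le CB^2.$$
Consequently $\sum_{t\ge0}\theta_tH_{t+1}\le CB^2$.

**Step 5: variance.** Apply (3) to two conditionally independent copies of $\mathbf w$. Since $\mathbf E_t\xi_{\alpha,t}=0$, for $t\ge0$ we get
$$v_t/\theta_t\le\sum_\alpha\mathbf E\big[(p_\alpha+p_{\alpha,t})\,\xi_{\alpha,t}^2\big].$$
The terms with $p_{\alpha,t}$ sum to at most $CB^2$ by (12).

For the others, the identity $\xi_{\alpha,t}=\sum_{l\ge0}2^{-l}\eta_{\alpha,t+l}$ implies $\sum_{t\ge0}\xi_{\alpha,t}^2\le4\sum_{t\ge0}\eta_{\alpha,t}^2$. Also $\mathbf E[p_\alpha\eta_{\alpha,t}^2]=\mathbf E[p_{\alpha,t+1}\eta_{\alpha,t}^2]$. Use Young's inequality
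$$xz\le x\log(x/q)-x+q+q(e^z-1)$$
with $x=p_{\alpha,t+1}$, $q=p_{\alpha,t}$ and $z=\eta_{\alpha,t}^2/16$. Together with Jensen's inequality, it gives
$$\tfrac1{16}\mathbf E[p_\alpha\eta_{\alpha,t}^2]\le\mathbf E\big[p_{\alpha,t+1}\log p_{\alpha,t+1}-p_{\alpha,t}\log p_{\alpha,t}\big]+\mathbf E\big[p_{\alpha,t}(e^{\xi_{\alpha,t}^2/16}-1)\big].$$
Sum over $t$ and $\alpha$. The first terms telescope and are bounded by (10). The second terms are bounded by (12). Hence $\sum_{t\ge0}v_t/\theta_t\le CB^2$.

Inserting Steps 4 and 5 in (9) gives $\mathbf E\,\epsilon^\top(\Phi-\mathbf E_0\Phi)\le CB^2$. □

## Appendix 2: Upper bound for the smoothed NDCG

Dividing the features by $\sqrt\sigma$, assume $\sigma=1$ and $BR=\beta$. Put $\tau=1/(40\Gamma)$. By (6), it suffices to show that $0\le A\le C$ and $\Lambda(\tau)\le C\Gamma$.

Fix the gains and a $\tau$-concentrated vector $S$ with mean $a$. For a score vector $s$, write $\xi=s-a$, and let $r_s$ be its ranking, with ties broken by index.

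**Step 1: kernel weights.** Let $z_{ij}=a_i-a_j$ and $N_j=\sum_ie^{-z_{ij}^2}$. Call document $j$ *crowded* if $N_j\ge k$, and *isolated* otherwise. Set $\kappa(j)=\kappa_1$ in the first case and $\kappa(j)=\kappa_0$ in the second. Then either $\kappa(j)=\beta$ or $\kappa(j)^2\ge\max\{1,\log(m/N_j)\}$. Define
$$\bar h_{ij}=N_j^{-1}\exp\Big(-z_{ij}^2+\frac{z_{ij}^2}{4\kappa(j)^2}\Big),\qquad g_j=\sum_iG_i\bar h_{ij},\qquad\pi_j(s)=D(r_s(j))\,g_j.$$

Each column sum of $\bar h$ lies in $[1,e]$. If $\kappa(j)=\beta$, this follows from $|z_{ij}|\le2\beta$. Otherwise Jensen's inequality bounds the sum by $(m/N_j)^{1/(4\kappa(j)^2)}\le e$.

In both cases $\bar h_{ij}\le e^{1-3z_{ij}^2/4}/N_j$. An interval of length one containing $a_j$ contains at most $eN_j$ of the means. Grouping the documents by the intervals $J=[l,l+1)$, $l\in\mathbb Z$, therefore gives
$$\sum_j\bar h_{ij}\le e^2\sum_Je^{-3\,\mathrm{dist}(a_i,J)^2/4}\le C.$$
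So $\bar h/C$ is doubly substochastic, and is dominated by a convex combination of permutation matrices. The normalization of $D$ gives
$$\sum_j\pi_j(s)\le C\quad\text{for all }s.\tag{13}$$
In particular $0\le A(a)\le C$. Since $a$ can be any score vector, this bounds the range of $A$.

Now let $T$ be a *block*, meaning a set of at most $k$ documents. Let $\bar r$ rank $T$ by decreasing $g_j$, and set $\nu_j=D(\bar r(j))g_j>0$. Then
$$\sum_{j\in T}\nu_j\le C,\qquad\sum_{j\in T}\pi_j(s)^2/\nu_j\le C\quad\text{for all }s.\tag{14}$$
The first bound follows as (13) does. For the second, the logarithmic discount satisfies $\sum_{l\le N}D(l)^2\le CND(N)^2$ for $N\le k$, as one sees by splitting the sum at $\sqrt N$. Thus, for $N\le|T|$,
$$\sum_{j:\,\bar r(j)\le N}\frac{D(r_s(j))^2}{D(\bar r(j))}\le CND(N)\le C\sum_{l\le N}D(l).$$
Abel summation against the decreasing values $g_j$ reduces the second bound to the first.

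**Step 2: derivatives.** Let $\langle\cdot\rangle_j$ denote the average over $i$ with the probability weights
$$\lambda_{ij}=\frac13\Big(\mathbb 1(i=j)+\frac{\bar h_{ij}}{\sum_l\bar h_{lj}}+\frac{G_i\bar h_{ij}}{g_j}\Big).$$
Put $\|\delta\|_j^2=\langle\delta^2\rangle_j$ and $F_j(s)=\langle e^{160\kappa(j)^2\xi^2}\rangle_j$. Fix $s,s'$, and let $Y_j=\max\{F_j(s),F_j(s')\}\ge1$. We claim that for $v$ on the segment $[s,s']$, $t$ between $s_j$ and $s'_j$, and any $\delta\in\mathbb R^m$,
$$|\delta^\top\nabla_v\Psi(v,t)|\le C\kappa(j)\,g_jY_j\|\delta\|_j.\tag{15}$$

Suppress the index $j$ and write $v_i-t=z_i+\zeta_i$. Then
$$|2z_i\zeta_i+\zeta_i^2|\le\frac{z_i^2}{8\kappa^2}+9\kappa^2\zeta_i^2+16,\qquad1+\frac{|z_i+\zeta_i|}\kappa\le C\exp\Big(\frac{z_i^2}{8\kappa^2}+\kappa^2\zeta_i^2\Big).$$
For $\kappa\ge1$ these are elementary. For $\kappa<1$ we have $\kappa=\beta$, and we also use $|\zeta_i|\le4$ and $|z_i+\zeta_i|\le2\kappa$.

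Let $E_i=e^{10\kappa^2\zeta_i^2}$. Jensen's inequality for $1/x$, with weights $e^{-z_i^2}/N$, gives
$$\sum_ie^{-(z_i+\zeta_i)^2}\ge\frac{cN}{\sum_i\bar h_iE_i}\ge\frac{cN}{\langle E\rangle}.$$
The probabilities $h_i\propto e^{-(z_i+\zeta_i)^2}$ therefore satisfy $h_i(1+|z_i+\zeta_i|/\kappa)\le C\bar h_iE_i\langle E\rangle$. The derivative in (15) equals
$$-2\sum_iG_ih_i\Big[(z_i+\zeta_i)\delta_i-\sum_lh_l(z_l+\zeta_l)\delta_l\Big].$$
Its absolute value is at most $C\kappa g\langle E\rangle^3\langle E|\delta|\rangle\le C\kappa g\langle E^4\rangle\|\delta\|_j$. Finally, $|\zeta_i|\le2\max\{|\xi_i|,|\xi'_i|,|\xi_j|,|\xi'_j|\}$ with $\xi'=s'-a$. Since $\lambda_{jj}\ge1/3$, this gives $\langle E^4\rangle\le8Y_j$ and proves (15).

**Step 3: changes of rank.** We have
$$A(s)-A(s')=\sum_jD(r_s(j))\big[\Psi(s,s_j)-\Psi(s',s_j)\big]+\int\partial_t\Psi(s',t)\Big[\sum_{l\le|T_t|}D(l)-\sum_{l\le|T'_t|}D(l)\Big]dt,$$
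where $T_t=\{j:s_j>t\}$ and $T'_t=\{j:s'_j>t\}$.

If $|T_t|\ge|T'_t|$, the set $T_t\setminus T'_t$ has at least $|T_t|-|T'_t|$ elements, with distinct $s$-ranks at most $|T_t|$. The last bracket is then at most $\sum_{j\in T_t\setminus T'_t}D(r_s(j))$. The opposite case is symmetric. In either case, document $j$ contributes only when $t$ lies between $s_j$ and $s'_j$.

Put $\Delta=s-s'$, and note that $|\Delta_j|\le\sqrt3\|\Delta\|_j$. Apply (15) with $\delta=\Delta$ to the first sum, and with $\delta=(-1,\dots,-1)$ to $\partial_t\Psi$. This yields
$$|A(s)-A(s')|\le C\sum_j\kappa(j)\big(\pi_j(s)+\pi_j(s')\big)Y_j\|\Delta\|_j.\tag{16}$$
By symmetry, it is enough to treat the terms with $\pi_j(s)$.

**Step 4: crowded documents.** All sums in this step run over crowded documents. Divide them into at most $\lceil m/k\rceil\le e^\ell$ blocks, and put $q_j=e^{-\ell}\nu_j$. By (14), $\sum q_j\le C$ and $\sum\pi_j(s)^2/q_j\le Ce^{2\ell}$. Since $Y\le e+e^{-\ell}Y^{2\ell}$, the Cauchy–Schwarz inequality and (13) give
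$$\Big(\sum\pi_j(s)Y_j\|\Delta\|_j\Big)^2\le C\sum\big(\pi_j(s)+q_jY_j^{4\ell}\big)\|\Delta\|_j^2.$$
Define $\rho_j=\kappa_1^2(\pi_j+q_jF_j^{4\ell})$.

The first bound in (5), with $t=2\ell$, gives $\sum\mathcal J(\pi_j(S))\le C\ell$. Since $1280\,\ell\kappa_1^2\le\tau^{-2}$, Jensen's inequality gives $\mathbf EF_j(S)^{8\ell}\le2$. The second bound in (5) then gives $\mathcal J(q_jF_j(S)^{4\ell})\le3q_j$. Hence $\sum\mathcal J(\rho_j(S))\le C\kappa_1^2\ell$.

**Step 5: isolated documents.** All sums in this step run over isolated documents. Sort them by decreasing $a_j$ and cut the list into consecutive blocks of size $k$, the last possibly shorter. Let $b_j$ be the number of the block containing $j$, and put $q_j=\nu_j/b_j^2$. By (14), $\sum q_j\le C$. With $T_0$ the union of the first two blocks, let
$$W_j(s)=1+|\xi_j|+\frac1k\sum_{i\in T_0}|\xi_i|.$$

We claim that $r_s(j)\le k$ implies $b_j\le6W_j(s)$. Assume $b_j\ge3$, as the claim is otherwise trivial. At least $k$ documents $i\in T_0$ have $s_i\le s_j$, and each of them satisfies $a_i-a_j\le|\xi_i|+|\xi_j|$. Averaging gives $a_*-a_j\le W_j(s)-1$, where $a_*=\min_{i\in T_0}a_i$. The interval $[a_j,a_*]$ contains the means of at least $(b_j-3)k$ isolated documents, while a unit interval contains at most $ek$ of them. So $b_j\le3+eW_j(s)$, which proves the claim.

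It follows that $\pi_j(s)\le36\,\pi_j(s)W_j(s)^2/b_j^2$. The Cauchy–Schwarz inequality and (14) now give
$$\Big(\sum\pi_j(s)Y_j\|\Delta\|_j\Big)^2\le C\sum q_jW_j(s)^4Y_j^2\|\Delta\|_j^2\le C\sum q_j\big(W_j(s)^8+Y_j^4\big)\|\Delta\|_j^2.$$
Define $\rho_j=\kappa_0^2q_j(W_j^8+F_j^4)$. As before, $\mathbf EF_j(S)^8\le2$. Also $\mathbf EW_j(S)^{16}\le C$, because either $\beta\le1$ or $\tau\le1$. By (5), $\sum\mathcal J(\rho_j(S))\le C\kappa_0^2$.

By (16) and Steps 4 and 5, the functions $p_i=C\sum_{j=1}^m\lambda_{ij}\rho_j$ form a profile of $A$. Subadditivity and homogeneity give
$$\sum_i\mathcal J(p_i(S))\le C\sum_{j=1}^m\mathcal J(\rho_j(S))\le C\Gamma^2.\qquad\square$$

## Appendix 3: Lower bounds

Again take $\sigma=1$. We use the uniform distribution on $2n$ queries. For every set $I$ of queries, we construct $\mathbf w_I$ in the ball such that the objective takes one value on $I$ and another outside $I$. A sample contains at most half of the queries. Choosing $I$ to be the sampled set or its complement makes the gap at least half the difference between the two values.

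Each query has $r$ relevant documents of gain one. The others have gain zero and feature vector zero. Put $\rho=(m-r)/r$. Vectors $\mathbf e$ with distinct subscripts are orthonormal.

**The term $\kappa_0$.** Give the relevant documents of query $q$ the feature vector $R(\mathbf e_0+\mathbf e_q)/\sqrt2$, and let
$$\mathbf w_I=\frac{\sqrt2}R\Big(u\,\mathbf e_0+\gamma\sum_{q\in I}\mathbf e_q\Big).$$
This vector is in the ball if $0<u\le\beta/2$ and $0<\gamma\le\beta/\sqrt{8n}$. The relevant documents have score $v=u+\gamma\mathbb 1(q\in I)$. With $x=e^{-v^2}$ and $\chi=\sum_{l>r}D(l)\le\rho$,
$$A=\frac1{1+\rho x}+\frac{\chi x}{\rho+x},\qquad\frac{dA}{dv}=2vx\Big[\frac\rho{(1+\rho x)^2}-\frac{\chi\rho}{(\rho+x)^2}\Big].$$

Suppose first that $\kappa_0\le6$. Take $r=1$ if $m=2$, and $r=m-\lfloor m/3\rfloor$ otherwise. Then $1/4\le\rho\le1$ and $\chi\le2/3$. For $v\le1/4$ we have $\chi/x^2\le4/5$ and $\rho+x\ge x(1+\rho x)$, so $dA/dv\ge cv$. Choose $u=\min\{\beta,1\}/8$ and $\gamma=\min\{1/8,\beta/\sqrt{8n}\}$.

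Suppose next that $\kappa_0>6$. Take $r=\lceil me^{-\kappa_0^2/8}\rceil$ and $u=\sqrt{\log\rho}$. Then $\rho\ge8$ and $\kappa_0/4\le u\le\kappa_0/2$. For $u\le v\le u+1/u$ we have $e^{-3}\le\rho x\le1$. The bracket is then at least $\rho/4-1\ge\rho/8$, so $dA/dv\ge cu$. Choose $\gamma=\min\{1/u,\beta/\sqrt{8n}\}$.

In both cases the two values of $A$ differ by at least $cu\gamma\ge c\min\{1,\beta\kappa_0/\sqrt n\}$. If $\ell<6$, then $\Gamma\le4\kappa_0$, and the lower bound of Theorem 2 follows.

**The term $\kappa_1\sqrt\ell$.** Assume $\ell\ge6$. Let $u=\kappa_1/2$, $r=\lceil me^{-u^2}/4\rceil$ and $b=\lfloor\ell/2\rfloor$. Since
$$me^{-u^2}/4\ge ke^{3\ell/4-1}/4\ge k2^b,$$
we have $r\ge k2^b$ and $1\le\rho e^{-u^2}\le4$.

Split the queries into $N=\lceil2n/b\rceil\le7n/\ell$ groups of size at most $b$. For a query $q$ in group $J$, and for every $T\subseteq J$ containing $q$, give $k$ relevant documents the feature vector $R(\mathbf e_0+\mathbf e_{J,T})/\sqrt2$. Give the remaining relevant documents the vector $R\mathbf e_0/\sqrt2$. With $\gamma=\beta/(2\sqrt N)$, the vector
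$$\mathbf w_I=\frac{\sqrt2}R\Big(u\,\mathbf e_0+\gamma\sum_J\mathbf e_{J,I\cap J}\Big)$$
is in the ball.

If $q\notin I$, all relevant documents have score $u$, and $A=1/(1+\rho e^{-u^2})$. If $q\in I$, exactly $k$ of them move to $u+\gamma$. The value of $A$ is then independent of $q$ and $I$, and is at least $1/(1+\rho e^{-u^2-2u\gamma})$. The difference is at least
$$c\min\{1,u\gamma\}\ge c\min\{1,\beta\kappa_1\sqrt{\ell/n}\}.$$
The larger of the two lower bounds completes the proof of Theorem 2. □

**Proof of Proposition 1.** The subgradient profile is $p_j(s)=\mathbb 1(r_s(j)\le k)/k$. With $q$ uniform, it gives $L=1$ and $K=\ell-1$. If $\ell\ge6$, the last construction changes the mean of the $k$ largest scores by $\gamma\ge cBR\sqrt{\ell/n}$. If $\ell<6$, give every document of query $q$ the vector $R\mathbf e_q$, and take $\mathbf w_I=B\sum_{q\in I}\mathbf e_q/\sqrt{2n}$. The two values then differ by $BR/\sqrt{2n}$. □
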